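# An expander criterion for consensus in bounded-degree multilayer networks with direction-dependent cross-layer delays

Claude

*Autonomous unpublished manuscript*

**Abstract—** Vu et al. showed that a connected multilayer network with a repeated interaction pattern and no intra-layer delay reaches a consensus for every common cross-layer delay, provided that the spectral radius $\rho$ of the cross-layer weights is below 1. This paper determines how much of that result survives when the constant cross-layer delays may depend on the link and on its direction. The threshold 1 is replaced by a graph invariant $\rho^*$. For algebraic connectivity $\lambda_2<1$ and maximum degree $\Delta$,
$$\sqrt{\frac{\lambda_2}{2\Delta}}\ \le\ \rho^*\ \le\ \frac{25\ln\Delta}{\ln(1/\lambda_2)}.$$
Rings attain the lower bound, and complete trees attain the upper bound within an absolute factor. Hence a bounded-degree family of graphs has a common positive threshold if and only if it is an expander family. We also find the order of the smallest network that can lose consensus and, for even $\Delta$ and worst-case patterns with $\rho\to0$, the exact asymptotics of the delay that this requires.

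## I. Introduction

In a multilayer network, every agent carries one state variable per layer. A variable may react to differences between neighbors in its own layer (*intra-layer interactions*) and in the other layers (*cross-layer interactions*). Matrix-weighted consensus [2] is a basic model of this kind. Cross-layer information often arrives late, so one would like to know when its delay cannot affect stability.

Vu, Nguyen, Pham, Nguyen and Trinh [1, Thm. 2] answered this for undirected networks in which all links share one interaction pattern and one cross-layer delay. Without intra-layer delay, $\rho<1$ guarantees a consensus on every connected graph, however long the delay is. For single-layer networks, delayed relative measurements were analyzed in [3]–[5]. The delay-independent condition of [4] allows link-dependent delays, but requires both directions of a link to have the same delay. Direction-dependent delays are harmless in cooperative scalar networks where only the neighbor's state is delayed [6], and they were studied on a signed ring in [7]. Robustness to real symmetric weight errors was related to effective resistance in [8]. The result closest in spirit to ours is [9], where consensus of integrators of order at least three is shown to lose stability as $\lambda_2\to0$.

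This paper asks how far the theorem of [1] extends when the two ends of a link may use their cross-layer measurements with different constant delays. We take the intra-layer delay to be zero in this summary. First, we identify the threshold $\rho^*$ that replaces 1. Above it, every pattern can be destabilized by delays whose relative mismatch is arbitrarily small.

Second, we prove the two bounds displayed in the abstract. The upper bound is the main result. It shows that every pattern with $\rho>0$ can be destabilized on every graph of given maximum degree whose $\lambda_2$ is small enough. Its proof combines a Harnack inequality for eigenvalues with a construction that deepens a bottleneck of the graph.

Third, we show that the smallest network that can lose consensus has order $1/\rho$ agents. As $\rho\to0$, losing consensus also requires a delay of at least $(\gamma-o(1))/(\Delta\rho^2)$. The constant $\gamma\approx2.76$ is optimal for every even $\Delta$.

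Section II states the problem. Section III contains the consensus conditions and the matching constructions. Section IV specializes them to two layers, and Section V concludes.

## II. Problem formulation

Consider $n\ge3$ agents with states $\mathbf x_i\in\mathbb R^d$, $d\ge2$, on a graph $\mathcal G=(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$ and maximum degree $\Delta$. Each edge contributes both $(i,j)$ and $(j,i)$ to $\mathcal E$, whereas $\sum_{\{i,j\}}$ counts each edge once. We keep the two assumptions of [1].

**Assumption 1.** The graph $\mathcal G$ is simple, undirected and connected.

**Assumption 2.** Every edge carries the same real pattern $\mathbf A=\mathbf I_d+\mathbf A_{\rm cross}$, where $\mathbf A_{\rm cross}$ has zero diagonal.

Both assumptions are in force throughout. Thus $\Delta\ge2$, and the Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2\Delta$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $\mathbf A_{\rm cross}$, let $\rho=\max_k|\mu_k|$, and write $\jmath=\sqrt{-1}$. The dynamics are

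$$\dot{\mathbf x}_i(t)=\sum_{j\in\mathcal N_i}(\mathbf x_j-\mathbf x_i)(t-\tau_1)+\mathbf A_{\rm cross}\sum_{j\in\mathcal N_i}(\mathbf x_j-\mathbf x_i)(t-\tau_{ij}).\tag{1}$$

The intra-layer delay $\tau_1$ and the cross-layer delays $\tau_{ij}$ are nonnegative constants, and $\tau_{ij}\ne\tau_{ji}$ is allowed. The model of [1] is the case $\tau_{ij}\equiv\tau_2$.

The network *achieves a consensus* if $\mathbf x_i(t)-\mathbf x_j(t)\to\mathbf 0$ for all $i,j$ and all continuous initial functions. It is *unstable* if these differences have an exponentially growing mode. A family of graphs of bounded degree is an *expander family* if $\inf\lambda_2>0$ over the family.

**Problem 1.** Find how large $\rho$ may be if (1) is to achieve a consensus for all cross-layer delays. Determine the bounded-degree families on which this bound can be chosen independently of the graph.

## III. Consensus conditions

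### A. The coupling threshold of a graph

For $\delta=(\delta_{ij})\in\mathbb C^{\mathcal E}$, let $\|\delta\|=\max|\delta_{ij}|$ and define
$$(\mathbf L(\delta)\mathbf z)_i=\sum_{j\in\mathcal N_i}(1+\delta_{ij})(z_i-z_j).$$
Let the columns of $\mathbf Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and set $\mathbf M(\delta)=\mathbf Q^\top\mathbf L(\delta)\mathbf Q$. Since $\mathbf L(\delta)\mathbf 1=\mathbf 0$, we have $\mathbf Q^\top\mathbf L(\delta)=\mathbf M(\delta)\mathbf Q^\top$. The spectrum of $\mathbf M(\delta)$ is that of $\mathbf L(\delta)$ with one zero removed.

The disagreement vector $(\mathbf Q^\top\otimes\mathbf I_d)\mathbf x$ obeys a closed retarded equation. Triangularizing $\mathbf A_{\rm cross}$ shows that its characteristic roots are the solutions of

$$\det\!\big(se^{s\tau_1}\mathbf I+\mathbf M(\delta^{(k)}(s))\big)=0,\qquad \delta^{(k)}_{ij}(s)=\mu_ke^{-s(\tau_{ij}-\tau_1)},\tag{2}$$

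for $k=1,\dots,d$. A consensus is achieved exactly when all roots have negative real parts, and a root with positive real part makes the network unstable [10]. Define

$$\rho^*=\rho^*(\mathcal G)=\min\{\|\delta\|:\ -\mathbf M(\delta)\text{ is not Hurwitz}\}.\tag{3}$$

The set of such $\delta$ is closed, excludes $0$ and contains $\delta\equiv-1$. So the minimum exists and $0<\rho^*\le1$.

**Theorem 1.**

(i) If $\tau_1=0$ and $\rho<\rho^*$, then (1) achieves a consensus for all cross-layer delays.

(ii) If $\lambda_n\tau_1<\pi/2$ and $\rho>\rho^*$, then (1) is unstable for some cross-layer delays. The ratio $\max\tau_{ij}/\min\tau_{ij}$ can be taken arbitrarily close to 1.

*Proof.* (i) For $\operatorname{Re}s\ge0$ we have $\|\delta^{(k)}(s)\|\le\rho<\rho^*$. Hence $s$ is not an eigenvalue of $-\mathbf M(\delta^{(k)}(s))$.

(ii) We first find a nonzero critical frequency. Put $q(s)=se^{s\tau_1}$ and
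$$\Omega=\{-re^{\jmath\theta}:\ r>0,\ \tau_1r+|\theta|<\pi/2\}.$$
This is an open subset of the open left half-plane, and it contains $-\lambda_2,\dots,-\lambda_n$. A boundary point of modulus $r$ equals $q(\jmath r)$ or $q(-\jmath r)$.

Let $\delta^*$ attain (3). The spectrum of $-\mathbf M(t\delta^*)$ lies in $\Omega$ at $t=0$ but not at $t=1$. For some $t_0\in(0,1]$, it therefore contains a boundary point $q(\jmath\omega_0)$. The polynomial $\zeta\mapsto\det(q(\jmath\omega_0)\mathbf I+\mathbf M(\zeta\delta^*))$ vanishes at $t_0$ but not at $0$. By Hurwitz's theorem, a nearby zero persists when $\omega_0$ is changed slightly. Hence there is a real $\omega\ne0$ such that
$$P(\delta)=\det\big(q(\jmath\omega)\mathbf I+\mathbf M(\delta)\big)$$
satisfies $P(0)\ne0$ and has a zero of norm less than $\rho$.

Let $\delta'$ be a zero of $P$ of least norm $r\in(0,\rho)$. For $0<t<1$, apply the maximum principle to $1/P$ on $\|\delta\|\le tr$, one variable at a time. This gives a point with all coordinates of modulus $tr$ at which $|P|\le|P(t\delta')|$. Letting $t\to1$, compactness yields a zero $\hat\delta$ with $|\hat\delta_{ij}|=r$ for all $(i,j)\in\mathcal E$.

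Take $k$ with $|\mu_k|=\rho$, and choose $\theta_{ij}\ge0$ with $\mu_ke^{-\jmath\omega\theta_{ij}}=(\rho/r)\hat\delta_{ij}$. Let $T$ be a positive multiple of $2\pi/|\omega|$, and set $\tau_{ij}=\tau_1+\theta_{ij}+T$. At $s=\jmath\omega+w/T$,
$$\delta_{ij}^{(k)}(s)=(\rho/r)\,\hat\delta_{ij}\,e^{-w(1+\theta_{ij}/T)}.$$
As $T\to\infty$, the determinant in (2) converges locally uniformly in $w$ to $P((\rho/r)e^{-w}\hat\delta)$. This entire function vanishes at $w=\ln(\rho/r)>0$. It is not identically zero, because $P(0)\ne0$. By Hurwitz's theorem, (2) has a root with positive real part for all large $T$. The ratio of any two cross-layer delays tends to 1. ∎

**Remark 1.** Theorem 1 adapts the known link between delay-independent stability and the structured singular value [11], and the passage to equal moduli goes back to Doyle [12]. The new content of this paper is the dependence of $\rho^*$ on the graph.

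**Remark 2.** Suppose that $\tau_1=0$, $\tau_{ij}=\tau_{ji}$ and $\rho<1$. For $\operatorname{Re}s\ge0$, $\delta=\delta^{(k)}(s)$ and $\mathbf z=\mathbf Q\mathbf y\neq\mathbf 0$,
$$\operatorname{Re}\,\mathbf y^*\mathbf M(\delta)\mathbf y=\sum_{\{i,j\}}\operatorname{Re}(1+\delta_{ij})|z_i-z_j|^2>0.$$
So a consensus is achieved on every graph. This is the argument of [4, Thm. 7]. For $\tau_1=0$ and $\rho<1$, the instabilities found here are thus caused by unequal delays in the two directions of a link.

### B. Sufficient conditions

Write $\mathbf K(\epsilon)=\mathbf M(\epsilon)-\mathbf M(0)$, which is linear in $\epsilon\in\mathbb C^{\mathcal E}$.

**Lemma 1.** Let $a,b\in\mathbb C$. If $a\mathbf I+b\mathbf M(0)+\mathbf K(\epsilon)$ is singular, then $|a+b\lambda_l|^2\le2\Delta\|\epsilon\|^2\lambda_l$ for some $l\ge2$.

*Proof.* Let $\mathbf y\ne\mathbf 0$ be in the kernel. Put $\mathbf z=\mathbf Q\mathbf y$ and $u_i=\sum_{j\in\mathcal N_i}\epsilon_{ij}(z_i-z_j)$. Then $(a\mathbf I+b\mathbf M(0))\mathbf y=-\mathbf Q^\top\mathbf u$. By the Cauchy–Schwarz inequality,
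$$\|(a\mathbf I+b\mathbf M(0))\mathbf y\|_2^2\le\|\mathbf u\|_2^2\le2\Delta\|\epsilon\|^2\,\mathbf y^*\mathbf M(0)\mathbf y.$$
Expanding $\mathbf y$ in an orthonormal eigenbasis of $\mathbf M(0)$ proves the claim. ∎

**Theorem 2.**

(i) $\rho^*\ge\max\big\{\sqrt{\lambda_2/(2\Delta)},\ 1/(n-1)\big\}$.

(ii) If $\lambda_n\tau_1\le1/2$ and $\rho<\sqrt{\lambda_2/(2\Delta)}$, then (1) achieves a consensus for all cross-layer delays.

*Proof.* (i) Suppose that $s\mathbf I+\mathbf M(\delta)$ is singular and $\operatorname{Re}s\ge0$. Since $|s+\lambda_l|\ge\lambda_l$, Lemma 1 gives $\lambda_2\le2\Delta\|\delta\|^2$.

For the second bound, let $V(\mathbf z)=\sum_{\{i,j\}}|z_i-z_j|$. We claim that each coordinate vector $\mathbf e_k$ satisfies

$$\int_0^\infty V(e^{-t\mathbf L}\mathbf e_k)\,dt\le\frac{n-1}{2}.\tag{4}$$

We use a weighted sum of the sorted states, an idea from [13]. Put $\mathbf p=e^{-t\mathbf L}\mathbf e_k$, $W=\sum_{a<b}|p_a-p_b|$ and $c_a=\sum_b\operatorname{sgn}(p_a-p_b)$, where $a,b$ range over all vertices. If $p_a>p_b$, then $c_a-c_b\ge2$. Since $\mathbf p$ is analytic, the signs are locally constant outside a discrete set of times. Outside that set,
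$$\dot W=\sum_ac_a\dot p_a=-\sum_{\{i,j\}}(c_i-c_j)(p_i-p_j)\le-2V(\mathbf p).$$
As $W\ge0$ is continuous and $W(0)=n-1$, (4) follows.

Take $\mathbf z,\mathbf u$ as in Lemma 1, with $\epsilon=\delta$. Then
$$\mathbf z=-\int_0^\infty e^{-st}\,\mathbf Q\mathbf Q^\top e^{-t\mathbf L}\mathbf u\,dt,\qquad \|\mathbf u\|_1\le2\|\delta\|V(\mathbf z).$$
The seminorm $V$ is unchanged by $\mathbf Q\mathbf Q^\top$, so (4) gives $V(\mathbf z)\le(n-1)\|\delta\|V(\mathbf z)$. Since $V(\mathbf z)>0$, we obtain $\|\delta\|\ge1/(n-1)$.

(ii) Let $\chi(s)=s+\lambda_le^{-s\tau_1}$ with $l\ge2$. At a zero with $\operatorname{Re}s\ge0$ we would have $|s|\tau_1\le1/2$, which forces $\operatorname{Re}\chi(s)>0$. So $\chi$ has no such zero. Moreover,
$$|\chi(\jmath\omega)|^2=\lambda_l^2+\omega^2-2\lambda_l\omega\sin(\omega\tau_1)\ge\lambda_l^2.$$
The function $1/\chi$ tends to zero at infinity in the right half-plane. The maximum principle therefore gives $|\chi(s)|\ge\lambda_l$ for $\operatorname{Re}s\ge0$.

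If (2) had a root with $\operatorname{Re}s\ge0$, Lemma 1 with $a=s$, $b=e^{-s\tau_1}$ and $\epsilon_{ij}=\mu_ke^{-s\tau_{ij}}$ would give $\lambda_2\le2\Delta\rho^2$, a contradiction. ∎

### C. Necessity of expansion

We now bound $\rho^*$ from above on an arbitrary graph. Lemma 2 shows that stability under complex perturbations limits how much certain real perturbations can reduce the spectral gap. Lemma 3 is then used to build a small real perturbation that reduces the gap by a large factor.

We need two classical facts [14, Thms. 6.4.2 and 3.6.9]. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. By the extended maximum principle, a bounded subharmonic function on a quadrant is nonpositive if its upper limit is nonpositive at every boundary point other than $0$ and $\infty$.

**Lemma 2.** Let $\mathbf B(\zeta)$ be a holomorphic $\ell\times\ell$ matrix function on $|\zeta|<r$. Suppose that its eigenvalues have positive real parts for all $\zeta$ and are real for real $\zeta$. Let $\nu(t)$ be the smallest eigenvalue of $\mathbf B(t)$. Then
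$$\nu(t)\ge\frac{r-t}{r+t}\,\nu(0),\qquad0\le t<r.$$

*Proof.* For $\operatorname{Re}w>0$, put $\mathbf C(w)=\mathbf B\big(r\frac{w-1}{w+1}\big)$. Let $\alpha(w)$ be the largest absolute value of the argument of an eigenvalue of $\mathbf C(w)$.

The principal logarithm $\log\mathbf C(w)$ is holomorphic, and $e^{\alpha(w)}$ is the larger of the spectral radii of $\exp(\pm\jmath\log\mathbf C(w))$. Hence $\alpha$ is subharmonic. It is also continuous, takes values in $[0,\pi/2)$, and vanishes on the positive real axis. The extended maximum principle, applied to $\alpha(w)-|\arg w|$ in each of the two quadrants, gives

$$\alpha(w)\le|\arg w|.\tag{5}$$

For an integer $p\ge1$, define
$$F(\xi)=\operatorname{tr}\big(\mathbf C(\xi^{1/p})^{-p}\big),\qquad\operatorname{Re}\xi>0.$$
By (5), the eigenvalues of $\mathbf C(\xi^{1/p})$ have arguments in $(-\frac{\pi}{2p},\frac{\pi}{2p})$. Thus $\operatorname{Re}F$ is a positive harmonic function. Harnack's inequality in the half-plane gives $F(\xi)\le\xi F(1)$ for real $\xi\ge1$. With $w=(r+t)/(r-t)$, we obtain
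$$\nu(t)^{-p}\le F(w^p)\le w^pF(1)\le\ell\,w^p\,\nu(0)^{-p}.$$
Take $p$th roots and let $p\to\infty$. ∎

For real $\mathbf z$, write $D(\mathbf z)=\sum_{\{i,j\}}(z_i-z_j)^2$.

**Lemma 3.** Let $R\ge1$ be an integer with $432\,\Delta^{2R-2}\lambda_2\le1$. Then there are $\mathbf v\in[0,1]^n$, $\mathbf f\in\mathbb Z^n$ and nonempty sets $S_0,S_1\subset\mathcal V$ such that

(a) $|f_i-f_j|\le1$ on every edge, and $f_i=f_j=0$ on every edge with $v_i\ne v_j$;

(b) $v_i=0$ on $S_0$, $v_i=1$ on $S_1$, and $f_i\ge R$ on $S_0\cup S_1$;

(c) $D(\mathbf v)\le216\,\lambda_2\min\{|S_0|,|S_1|\}$.

*Proof.* Let $\boldsymbol\phi$ be a real eigenvector of $\mathbf L$ for $\lambda_2$, with its sign chosen so that at most $n/2$ entries are positive. Put $\psi_i=\max\{\phi_i,0\}$. Then $\boldsymbol\psi\ne\mathbf 0$ and
$$D(\boldsymbol\psi)\le\boldsymbol\psi^\top\mathbf L\boldsymbol\phi=\lambda_2\|\boldsymbol\psi\|_2^2.$$

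We first select one scale of $\boldsymbol\psi$ by Maz'ya's dyadic truncation [15]. Let $[x]=\min\{1,\max\{0,x\}\}$. For $k\in\mathbb Z$, put
$$u_i^{(k)}=[2^{-k}\psi_i-1],\qquad U_k=\{i:\psi_i\ge2^{k+1}\}.$$
The numbers $2^k|u_i^{(k)}-u_j^{(k)}|$ sum over $k$ to $|\psi_i-\psi_j|$. Hence $\sum_k4^kD(\mathbf u^{(k)})\le D(\boldsymbol\psi)$. If $\psi_i>0$, the largest $k$ with $i\in U_k$ satisfies $2^k>\psi_i/4$, so $\sum_{k:\,i\in U_k}4^k\ge\psi_i^2/12$. It follows that
$$\sum_k4^kD(\mathbf u^{(k)})\le12\lambda_2\sum_k4^k|U_k|<\infty.$$
For some $k$, the vector $\mathbf u=\mathbf u^{(k)}$ and the number $\sigma=|U_k|$ therefore satisfy

$$\sigma\ge1,\qquad D(\mathbf u)\le12\lambda_2\sigma.\tag{6}$$

This vector equals 1 at $\sigma$ vertices and vanishes at no fewer than $n/2\ge\sigma$ vertices.

Set $v_i=[3u_i-1]$, so that $D(\mathbf v)\le9D(\mathbf u)\le108\lambda_2\sigma$. Let $f_i$ be the graph distance from $i$ to the nearest endpoint of an edge on which $\mathbf v$ is not constant. Such an edge exists, and (a) holds.

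Call $i$ *exposed* if $u_i\in\{0,1\}$ and $f_i\le R-1$. For an exposed $i$, some edge on which $\mathbf v$ is not constant has both ends within distance $R$ of $i$. The end with the smaller value of $\mathbf v$ has $u<2/3$, and the other end has $u>1/3$. So we can choose a simple path from $i$, of length at most $R$, along which $\mathbf u$ changes by more than $1/3$. The squared increments of $\mathbf u$ on this path sum to at least $1/(9R)$.

Tracing paths backwards shows that a fixed edge lies on at most
$$2\sum_{l=0}^{R-1}(\Delta-1)^l\le2\Delta^{R-1}$$
of the chosen paths. By (6) and $R\le\Delta^{R-1}$, the number of exposed vertices is at most
$$18R\Delta^{R-1}D(\mathbf u)\le216\,\Delta^{2R-2}\lambda_2\sigma\le\sigma/2.$$
For $b\in\{0,1\}$, let $S_b$ consist of the unexposed vertices with $u_i=b$. Then $|S_b|\ge\sigma/2$, and (b) and (c) follow. ∎

**Theorem 3.** Every graph satisfies $\lambda_2>\Delta^{-25/\rho^*}$. In particular, if $\lambda_2<1$, then
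$$\rho^*\le\frac{25\ln\Delta}{\ln(1/\lambda_2)}.$$

*Proof.* Write $r=\rho^*\le1$. Suppose that $R$ satisfies the hypothesis of Lemma 3, and take $\mathbf v,\mathbf f,S_0,S_1$ from that lemma. Define
$$\delta_{ij}(\zeta)=\zeta(f_j-f_i),\qquad\mathbf B(\zeta)=\mathbf M(\delta(\zeta)).$$
By (a) and (3), the eigenvalues of $\mathbf B(\zeta)$ have positive real parts for $|\zeta|<r$.

For real $t\in(-1,1)$, put $\kappa=(1+t)/(1-t)$ and $m_i=\kappa^{f_i}$. Since $f_j-f_i\in\{0,\pm1\}$ on edges, the numbers $c_{ij}=m_i(1+\delta_{ij}(t))$ are positive and satisfy $c_{ij}=c_{ji}$. Thus $\operatorname{diag}(m_i)\mathbf L(\delta(t))$ is the symmetric Laplacian with weights $c_{ij}$. Consequently, $\mathbf B(t)$ has real eigenvalues, and the smallest is
$$\nu(t)=\min_{\mathbf z\in\mathbb R^n\setminus\mathbb R\mathbf 1}\ \frac{\sum_{\{i,j\}}c_{ij}(z_i-z_j)^2}{\min_{a\in\mathbb R}\sum_im_i(z_i-a)^2}.$$

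Take $t=r/2$, so that $\kappa\ge e^r$, and test with $\mathbf z=\mathbf v$. By (a), the numerator equals $D(\mathbf v)$. By (b) and $a^2+(1-a)^2\ge\frac12$, the denominator is at least $\frac12\kappa^R\min\{|S_0|,|S_1|\}$. Lemma 2 and (c) now give
$$\frac{\lambda_2}{3}\le\nu(r/2)\le432\,e^{-rR}\lambda_2.$$
Hence $rR\le\ln1296<8$.

It follows that $R=\lceil8/r\rceil$ violates the hypothesis of Lemma 3. Since $2R-2<16/r$ and $432<2^9\le\Delta^{9/r}$,
$$1/\lambda_2<432\,\Delta^{2R-2}<\Delta^{25/r}.\qquad∎$$

**Corollary 1.** Let $\mathcal F$ be a family of connected graphs with degrees at most $\Delta_0$, and fix $0\le\tau_1\le1/(4\Delta_0)$. The following are equivalent.

(i) $\mathcal F$ is an expander family.

(ii) There is $\rho_0>0$ such that every pattern with $\rho<\rho_0$ achieves a consensus on every graph of $\mathcal F$, for all cross-layer delays.

(iii) Some pattern with $\rho>0$ achieves a consensus on every graph of $\mathcal F$, for all cross-layer delays.

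*Proof.* We have $\lambda_n\tau_1\le1/2$, so (i) implies (ii) by Theorem 2(ii). Clearly (ii) implies (iii). Under (iii), Theorem 1(ii) gives $\rho^*\ge\rho$ throughout $\mathcal F$. Theorem 3 then gives $\lambda_2>\Delta_0^{-25/\rho}$. ∎

For example, planar graphs satisfy $\lambda_2\le8\Delta/n$ [16]. If $\rho>0$ and $\lambda_n\tau_1<\pi/2$, then *every* planar network with $n\ge8\Delta^{1+25/\rho}$ is unstable for some constant cross-layer delays.

**Remark 3.** In [9], the dynamics split into Laplacian modes, and a small $\lambda_2$ violates a Routh–Hurwitz inequality. System (1) has no such splitting in general, which is why Theorem 3 is proved indirectly. Several ideas in that proof have precedents. Vesentini's theorem is a standard route to spectral Schwarz lemmas [17]. Bounding sensitivities by means of a complex zero-free region is used for sampling algorithms in [18]. The strong effect of slightly asymmetric gains on slow modes was exploited for vehicle strings in [19].

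### D. Tightness, network size and delay length

Let $\mathcal C_{N,g}$ consist of $N$ groups of $g$ agents, arranged in a circle. Each agent is joined to all agents of the two adjacent groups. We take $N\ge4$, or $N\ge3$ for the ordinary ring $g=1$.

**Theorem 4.**

(i) On $\mathcal C_{N,g}$, we have $\rho^*=\sin(\pi/N)=\sqrt{\lambda_2/(2\Delta)}$.

(ii) On the complete $b$-ary tree of height $h$, with $b,h\ge2$, we have $\lambda_2<1$ and
$$\rho^*\ge\frac1{4h-1}\ge\frac{\ln\Delta}{12\ln(1/\lambda_2)}.$$

*Proof.* (i) Here $\Delta=2g$. The Laplacian eigenvalues are $4g\sin^2(\pi l/N)$ for $0\le l<N$, together with $2g$ if $g>1$. So $\lambda_2=4g\sin^2(\pi/N)$, and Theorem 2 gives $\rho^*\ge\sin(\pi/N)$.

Put $\vartheta=2\pi/N$. Let $\delta_{ij}=\delta_+$ when $j$ is in the group after that of $i$, and $\delta_{ij}=\delta_-$ otherwise. The vector equal to $e^{\jmath l\vartheta}$ on group $l$ is a nonconstant eigenvector of $\mathbf L(\delta)$. Thus $\mathbf M(\delta)$ has the eigenvalue

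$$g\big((1+\delta_+)(1-e^{\jmath\vartheta})+(1+\delta_-)(1-e^{-\jmath\vartheta})\big).\tag{7}$$

It vanishes for $\delta_\pm=-(1-e^{\mp\jmath\vartheta})/2$, and these numbers have modulus $\sin(\pi/N)$.

(ii) Let $\beta=\pi/(2(4h-1))$ and $\|\delta\|<\sin\beta$, so that $|\arg(1+\delta_{ij})|<\beta$. Put $m_i=1$ at the root, and $m_j=m_i(1+\delta_{ij})/(1+\delta_{ji})$ for each child $j$ of a vertex $i$. Then $c_{ij}=m_i(1+\delta_{ij})$ is symmetric, and
$$|\arg m_i|<2h\beta,\qquad|\arg c_{ij}|<(2h-1)\beta.$$
Both angles are below $\pi/2$. In particular, $\mathbf m^\top\mathbf 1\ne0$. Symmetry gives $\mathbf m^\top\mathbf L(\delta)=\mathbf 0$.

Let $\mathbf M(\delta)\mathbf y=\nu\mathbf y$ with $\mathbf y\ne\mathbf 0$. Choose $\mathbf z\in\mathbf Q\mathbf y+\mathbb C\mathbf 1$ with $\mathbf m^\top\mathbf z=0$. The vector $\mathbf L(\delta)\mathbf z-\nu\mathbf z$ is a multiple of $\mathbf 1$ annihilated by $\mathbf m^\top$, so it is zero. Hence
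$$\nu\sum_im_i|z_i|^2=\sum_{\{i,j\}}c_{ij}|z_i-z_j|^2.$$
Each sum is nonzero and lies in the corresponding sector above. Therefore $\nu\ne0$ and $|\arg\nu|<(4h-1)\beta=\pi/2$. This proves $\rho^*\ge\sin\beta\ge1/(4h-1)$.

Consider the vector equal to $1$ and $-1$ on the subtrees of two children of the root, and zero elsewhere. Its Rayleigh quotient shows that $\lambda_2\le b^{1-h}$. Since $\ln\Delta=\ln(b+1)\le1.6\ln b$,
$$\frac{\ln\Delta}{\ln(1/\lambda_2)}\le\frac{1.6}{h-1}\le\frac{12}{4h-1}.\qquad∎$$

Thus the gap between the two bounds in the abstract cannot be closed by any function of $\lambda_2$ and $\Delta$ alone.

It remains to ask how many agents, and how long a delay, a loss of consensus requires. Let $\bar\tau=\max\tau_{ij}$ and
$$\gamma=\min_{0<\theta\le\pi/2}\frac{2\theta}{\sin^2\theta}\approx2.7601.$$
The minimum is attained at the solution $\theta_0\approx1.1656$ of $\tan\theta=2\theta$.

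**Theorem 5.** Let $\tau_1=0$ and $0<\rho<1$.

(i) If $n<1+1/\rho$, a consensus is achieved for all cross-layer delays. If $n>\pi/\arcsin\rho$, the ring of $n$ agents is unstable for some cross-layer delays.

(ii) If $\rho<1/2$ and $\bar\tau<\gamma(1-2\rho)/(\Delta\rho^2)$, a consensus is achieved, whatever the number of agents.

(iii) For every even $\Delta$, there is a sequence of $\Delta$-regular four-layer networks, none of which achieves a consensus, along which $\rho\to0$ and $\Delta\rho^2\bar\tau\to\gamma$.

*Proof.* (i) Combine Theorems 1, 2(i) and 4(i).

(ii) Suppose that a consensus is not achieved, and multiply all delays by $t\in[0,1]$. At $t=0$, the roots $-(1+\mu_k)\lambda_l$, $l\ge2$, have negative real parts. As the delays of a retarded equation vary, roots can enter the right half-plane only through the imaginary axis [20, Cor. 2.4]. So, for some $t$ and $k$, there is a root $\jmath\omega$. Also $\bar\tau>0$, and $\omega\ne0$ because $(1+\mu_k)\mathbf M(0)$ is invertible.

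Put $\theta=\min\{|\omega|\bar\tau/2,\pi/2\}$ and $c=\mu_ke^{-\jmath\omega\bar\tau/2}\cos\theta$. Every number $\mu_ke^{-\jmath\omega t\tau_{ij}}$ is within $\rho\sin\theta$ of $c$. This is clear if $\theta=\pi/2$. Otherwise, it follows from $|e^{\jmath\varphi}-\cos\theta|\le\sin\theta$ for $|\varphi|\le\theta$. Lemma 1 with $a=\jmath\omega$ and $b=1+c$ gives, for some $l\geq2$,
$$2\Delta\rho^2\lambda_l\sin^2\theta\ \ge\ \omega^2+|1+c|^2\lambda_l^2+2\omega\lambda_l\operatorname{Im}c\ \ge\ 2|\omega|\lambda_l(1-2\rho).$$
Since $|\omega|\ge2\theta/\bar\tau$, we get $\Delta\rho^2\bar\tau\ge\gamma(1-2\rho)$, a contradiction.

(iii) Take $\mathcal C_{N,g}$ with $g=\Delta/2$ and $N$ large. Put $\vartheta=2\pi/N$ and $\omega=g\vartheta^2$. Let $\tau_{ij}=0$ when $j$ is in the group after that of $i$, and $\tau_{ij}=\bar\tau=2\theta_0/\omega$ otherwise. By (7), $s=\jmath\omega$ solves (2) if $\mathbf A_{\rm cross}$ has the eigenvalue
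$$\mu=-\frac{\jmath\vartheta^2+2-2\cos\vartheta}{(1-e^{\jmath\vartheta})+e^{-2\jmath\theta_0}(1-e^{-\jmath\vartheta})}.$$
The pattern
$$\mathbf A_{\rm cross}=\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes\begin{bmatrix}\operatorname{Re}\mu&-\operatorname{Im}\mu\\\operatorname{Im}\mu&\operatorname{Re}\mu\end{bmatrix}$$
has zero diagonal and eigenvalues $\pm\mu,\pm\bar\mu$. As $N\to\infty$, we have $\rho=|\mu|\sim\vartheta/(\sqrt2\sin\theta_0)$. Hence $\Delta\rho^2\bar\tau\to2\theta_0/\sin^2\theta_0=\gamma$. ∎

## IV. Two-layer networks and examples

Let $\tau_1=0$ and $\mathbf A=\begin{bmatrix}1&a^{12}\\a^{21}&1\end{bmatrix}$, so that $\rho^2=|a^{12}a^{21}|$. With a common cross-layer delay, $|a^{12}a^{21}|<1$ suffices on every connected graph [1]. For direction-dependent delays, Theorems 1 and 4(i) give the following.

**Corollary 2.** The two-layer ring of $n\ge3$ agents with $\tau_1=0$ achieves a consensus for all cross-layer delays if $|a^{12}a^{21}|<\sin^2(\pi/n)$. It is unstable for some cross-layer delays if $|a^{12}a^{21}|>\sin^2(\pi/n)$.

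*A rotating wave.* The first pattern simulated in [1] has $a^{12}=1$ and $a^{21}=0.5$. By Corollary 2, it can be destabilized on every ring with at least five agents. On six agents, the loss of consensus can be checked by hand. Take
$$\tau_{i,i+1}=\frac{5\pi}{12},\qquad\tau_{i,i-1}=\frac{13\pi}{12}.$$
The vector $[\sqrt2,1]^\top$ is an eigenvector of $\mathbf A_{\rm cross}$ with eigenvalue $1/\sqrt2$. Since $e^{\pm\jmath\pi/3}-1=e^{\pm2\jmath\pi/3}$,
$$\sum_\pm\big(e^{\pm\jmath\pi/3}-1\big)\Big(1+\frac{e^{-\jmath\tau_{i,i\pm1}}}{\sqrt2}\Big)=-1+\sqrt2\,e^{\jmath\pi/4}=\jmath.$$
Therefore $\mathbf x_i(t)=\cos(t+i\pi/3)\,[\sqrt2,1]^\top$ is an exact solution of (1), and its disagreement does not decay.

*The effect of the graph.* Take $a^{12}=a^{21}=1/6$. A ring of 19 agents is unstable for some delays, because $\sin(\pi/19)<1/6$. In contrast, there are arbitrarily large cubic graphs with $\lambda_2\ge3-2\sqrt2$ [21]. Since $(3-2\sqrt2)/6>1/36$, Theorem 2 shows that the same pattern achieves a consensus on all of them, for all constant cross-layer delays.

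## V. Conclusions

Without intra-layer delay, the condition $\rho<1$ of [1] extends to link-dependent cross-layer delays that agree in both directions. Once the two directions may differ, no positive bound on $\rho$ works for all graphs. Among bounded-degree families, such a bound exists exactly for expanders, and this remains true under a small intra-layer delay.

We have not decided the borderline case $\rho=\rho^*$. The best constant in Theorem 3, which lies between $1/12$ and $25$, and the gap between the two network sizes in Theorem 5(i) also remain open.
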